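# Global rates in deconvolution models with an unknown decreasing noise density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random variable with values in $[0,1]$ is measured twice with independent additive errors, whose common density on $[0,\infty)$ is bounded and decreasing but otherwise unknown. From $n$ such pairs its distribution function can be estimated at rate $(\log n/n)^{1/4}$ in $L_2$. The exponent $1/4$ cannot be improved, whereas it is $1/3$ for known noise. For $p,q,r\in[1,2]$ we also find the minimax $L_p$-rate, up to a factor $(\log n)^2$, when the density of the variable is bounded in $L_q$ and the derivative of the noise density is bounded in $L_r$. The exponent is $1/3$ if and only if $1/q+1/r\le 3/p$.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a distribution function $F_0$, and that each is seen only after a nonnegative noise variable with a bounded decreasing density $g$ has been added to it. When $g$ is known, $F_0$ can be estimated at the cube root rate. Van Es et al. (1998) obtain this rate pointwise, under regularity conditions, with an isotonic inverse estimator. Donauer et al. (2009) obtain it in $L_2$ for the maximum likelihood estimator, when $g$ is absolutely continuous with compact support, under conditions on $F_0$ and on the support of the estimator. Both papers pass from the sampling distribution to $F_0$ through the resolvent of $g$.

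We ask how much of this rate remains if only the shape of $g$ is known. One measurement of each $X_i$ then fails to identify $F_0$ (see Lemma 10), so we observe
$$Z_i=X_i+Y_i,\qquad Z_i'=X_i+Y_i',\qquad i=1,\dots,n. \tag{1}$$
All variables on the right are independent, and $Y_i$ and $Y_i'$ have density $g$.

Without a shape constraint, model (1) goes back to Kotlarski (1967). Li and Vuong (1998), Comte and Kappus (2015) and Kurisu and Otsu (2022) give rates when the characteristic functions of $X$ and $Y$ have no zeros. This excludes a uniform $X$ as well as a uniform $Y$. Delaigle et al. (2008) treat symmetric noise with a zero-free characteristic function. They show that not knowing the noise costs nothing for sufficiently smooth target densities, and note that it has a cost for rough ones. Neumann (2007) allows zeros and proves consistency. Capitao-Miniconi et al. (2024) allow essentially arbitrary noise, and their minimax rates for the density are logarithmic. To our knowledge, rates under monotonicity of an unknown noise density have not been studied.

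In Section 2 we treat distributions $F_0$ on $[0,1]$, with no condition on characteristic functions. A variational formula for $F_0$ gives the $L_2$-rate $(\log n/n)^{1/4}$ for every such $F_0$ and every bounded decreasing $g$ (Theorem 2). No estimator has a better exponent at all fixed pairs $(F_0,g)$ in the model of Donauer et al. (2009) (Theorem 3). Theorem 4 determines, up to logarithmic factors, when the cube root rate survives. In particular it survives in $L_p$ for $p\le 3/2$, and in $L_2$ if either $F_0'$ or $g'$ is square integrable. Our estimators are based on convex minimization and are not maximum likelihood estimators. Section 3 contains the lower bounds and the technical lemmas.

## 2 Global Rates under Unknown Noise

Fix $B\ge5$. Let $\mathcal G_1$ be the class of right-continuous nonincreasing densities $g$ on $[0,\infty)$ with
$$g(0)\le B,\qquad \int e^{-y}g(y)\,dy\ge 1/B .$$
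Every bounded decreasing density belongs to $\mathcal G_1$ for some $B$; jumps and unbounded support are allowed. Let $\mathcal F_1$ be the class of all distribution functions of laws on $[0,1]$. For $q,r\in(1,2]$ put
$$\mathcal F_q=\{F\in\mathcal F_1: F\text{ has a density } f,\ \|f\|_q\le B\},$$
$$\mathcal G_r=\{g\in\mathcal G_1: g\text{ is absolutely continuous on }[0,\infty),\ \|g'\|_r\le B\}.$$

Functions on $[0,\infty)$ are extended by zero. We write $\|\cdot\|_{L_p}$ for the norm of $L_p[0,1]$ and $\|\cdot\|_p$ for that of $L_p(\mathbb R)$. For a measure, $\|\cdot\|_1$ is the total variation. The constants $c,C>0$ depend only on $B,p,q,r$, and $n$ is assumed to exceed a constant of this kind. The law of $(Z,Z')$ is $P$, and its density is at most $B^2$. The empirical measure is $\mathbb P_n$, and $h_0=g*dF_0$ is the density of $Z$. A *dyadic* width is one of $1,\frac12,\frac14,\dots$ The symmetric triangular density on $[0,w]$ is $k_w$, with distribution function $K_w$.

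Write $dg=g(0)\delta_0-\nu$, where $\nu\ge0$ is a measure of mass $g(0)$ on $(0,\infty)$, and let
$$U=\sum_{j\ge0}g(0)^{-j-1}\nu^{*j}.$$
Since $g(0)-\int e^{-y}d\nu=\int e^{-y}g\,dy\ge1/B$, summing a geometric series gives $U*dg=\delta_0$ and
$$\int e^{-y}U(dy)\le B,\qquad U*g=1\ \text{ on }[0,\infty),\qquad U*h_0=F_0. \tag{2}$$
The function $x\mapsto U[0,x]$ is the resolvent used by Donauer et al. (2009). It is now unknown, but the following lemma recovers $F_0$ without it. For a finite measure $W$ on $[0,1]$ put
$$\psi_{z,w,W}(u)=1-(W*k_w)(z-u).$$

**Lemma 1** *Let $F_0\in\mathcal F_1$, $g\in\mathcal G_1$ and $z\in[0,1]$. Then*
$$1-F_0(z-)=\inf_\psi E\,\psi(Z)\psi(Z'),$$
*where $\psi$ ranges over the bounded measurable functions equal to one on $[z,\infty)$. For $\psi=\psi_{z,w,W}$ with $W=U|_{[0,1]}$, the expectation is at most $1-F_0(z-w)$.*

PROOF. By conditional independence,
$$E\,\psi(Z)\psi(Z')=\int\big(E\,\psi(x+Y)\big)^2dF_0(x),$$
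and the integrand equals one for $x\ge z$. For the particular $\psi$ in the statement, (2) gives $E\,\psi(x+Y)=1-K_w(z-x)$. This lies in $[0,1]$ and vanishes for $x\le z-w$. Now let $w\downarrow0$. $\square$

A similar minimization gives volumes of domains of influence in inverse problems for the wave equation (Oksanen, 2011).

Let $\eta_n=C_0\sqrt{\log n/n}$, with $C_0\ge1$ a large constant depending on $B$, and define
$$\check F_n(z)=\sup_{w,W}\Big(1-\frac1n\sum_{i=1}^n\psi_{z,w,W}(Z_i)\,\psi_{z,w,W}(Z_i')-\frac{\eta_n}{w}\Big)_+ .$$
The supremum is over dyadic $w\ge\eta_n$ and positive measures $W$ on $[0,1]$ of mass at most $3B$.

**Theorem 2** *Let $F_0\in\mathcal F_1$ and $g\in\mathcal G_1$. With probability at least $1-1/n$,*
$$F_0(z-w)-2\eta_n/w\le\check F_n(z)\le F_0(z) \tag{3}$$
*for all $z\in[0,1]$ and all dyadic $w$, and*
$$\|\check F_n-F_0\|_{L_2}\le C(\log n/n)^{1/4}.$$

PROOF. Expand $\psi(Z)\psi(Z')$ for $\psi=\psi_{z,w,W}$, and integrate the bounds (14) and (15) of Lemma 7 against $W$ and $W\otimes W$. If $C_0$ is large enough, then with the stated probability
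$$|(\mathbb P_n-P)\,\psi(Z)\psi(Z')|\le\eta_n/w$$
for all $z\in[0,1]$ and all $w,W$ in the supremum. Since $U[0,1]\le3B$, Lemma 1 gives (3). For $w<\eta_n$ the left inequality is trivial.

To integrate (3) we count dyadic intervals, in the manner of Birman and Solomjak (1967). Put $D=F_0-\check F_n\ge0$. For dyadic $w$ and $i\in\mathbb Z$, call $I=(iw,(i+1)w]$ *heavy* if its $F_0$-mass exceeds $\eta_n/|I|$. If $D(z)>4\eta_n/w$, then $(z-w,z]$ has mass greater than $2\eta_n/w$, so it meets a heavy interval of length $w$. The set of $z$ for which it meets a given interval of length $w$ has measure $2w$. From
$$D^2\le16\eta_n^2+\sum_w(8\eta_n/w)^2\,1\{D>4\eta_n/w\}$$
we therefore get
$$\|D\|_{L_2}^2\le16\eta_n^2+128\,\eta_n\sum_{I\text{ heavy}}\frac{\eta_n}{|I|}.$$

There are finitely many heavy intervals. Each contains a minimal one, and the minimal ones are disjoint. The intervals containing a given minimal $I_0$ contribute at most $2\eta_n/|I_0|$ to the last sum, which is less than twice the mass of $I_0$. The sum is thus at most $2$. $\square$

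The exponent $1/4$ is the right one, even if $F_0$ and $g$ are not allowed to change with $n$. The next theorem is proved in Section 3.

**Theorem 3** *Let $F_n^*$ be any sequence of estimators based on (1), and let $\delta_n\downarrow0$. There is a fixed pair $(F_0,g)\in\mathcal F_1\times\mathcal G_1$ such that*
$$\limsup_{n\to\infty}\ \Pr\big(\|F_n^*-F_0\|_{L_2}\ge\delta_nn^{-1/4}\big)\ge\tfrac14 .$$
*Moreover, $g$ is absolutely continuous on $[0,\infty)$, positive on $[0,1)$ and zero on $[3/2,\infty)$, and $F_0$ has a density that is at least one on $[0,1/2]$.*

This pair satisfies the model assumptions at the start of Section 2 of Donauer et al. (2009). The main result shows how a weaker loss, or more integrability, restores the cube root rate.

**Theorem 4** *Let $p,q,r\in[1,2]$, and put*
$$\alpha=\frac1q+\frac1r,\qquad \gamma=\min\Big\{\frac13,\ \frac{2+1/p-\alpha}{6-2\alpha}\Big\}.$$
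*Then*
$$c\,n^{-\gamma}\le\inf_{F_n^*}\ \sup_{F_0\in\mathcal F_q,\ g\in\mathcal G_r}E\|F_n^*-F_0\|_{L_p}\le C(\log n)^2n^{-\gamma}.$$
*The upper bound is attained by an estimator $\hat F_n$ that depends on $r$ but not on $p$, $q$ or $B$. In particular, the minimax exponent is $1/3$ if and only if $1/q+1/r\le3/p$.*

**Remark 5** For $q=r=1$ the exponent is $\min\{1/3,1/(2p)\}$. If $g$ is known, (2) and Lemma 9 give an estimator $U*\hat h_n$ with $L_2$-risk at most $C(\log n)^2n^{-1/3}$ on all of $\mathcal F_1\times\mathcal G_1$. Exponents below $1/3$ are therefore caused by not knowing $g$. We do not determine whether the logarithmic factors in Theorems 2 and 4 are necessary.

The cube root rate cannot be inherited from a rate for $g$, because $g$ is harder to estimate than $F_0$.

**Proposition 6** *Let $F_0$ be known, with density $20x^3(1-x)$ on $[0,1]$. For $r\in[1,2]$, every estimator $g_n^*$ satisfies*
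$$\sup_{g\in\mathcal G_r}E\|g_n^*-g\|_{L_1}\ge c\,n^{-1/5}.$$

We therefore look for a measure $W$ that acts on $h_0$ almost as $U$ does. The key is that $U$ solves *linear* moment equations, in which $Z'$ serves as an instrumental variable (compare Newey and Powell, 2003).

Let $s=3+i\xi$ with $\xi\in\mathbb R$. For a function or measure $\phi$ on $[0,\infty)$, write $\tilde\phi=e^{-3v}\phi$ and $\mathcal L\phi(\xi)=\int e^{-sv}\phi(dv)$. Thus $\mathcal L\phi$ is the Fourier transform of $\tilde\phi$. Since $\nu\ge0$, the function $\Phi=s\mathcal Lg=g(0)-\mathcal L\nu$ satisfies
$$|\Phi|\le2B,\qquad \operatorname{Re}\Phi\ge1/B. \tag{4}$$

For a signed measure $W$ on $[0,\infty)$ put $\|W\|_{(1)}=\int e^{-y}|W|(dy)$. For $r>1$ put
$$\|W\|_{(r)}=\|W\|_{(1)}+\|e^{-y}W'\|_r$$
if $W$ has a density $W'$ on $(0,\infty)$, and $\|W\|_{(r)}=\infty$ otherwise. These norms are submultiplicative under convolution, by Young's inequality. For $g\in\mathcal G_r$ we have $\|dg\|_{(r)}\le 3B$. We also have $\|U\|_{(r)}\le C$, because $U=(\delta_0+U*\nu)/g(0)$ and $g(0)\ge1/B$.

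Let $\omega_1=k_1$, and let $\omega_w=k_w-k_{2w}$ for dyadic $w<1$. Define the following functions of $\xi$:
$$H=Ee^{-sZ},\qquad A_w(t)=E\big[e^{-sZ}\omega_w(Z-Z'-t)\big],\quad t\in\mathbb R,$$
$$R_w(W,t)=\int A_w(t-y)\,e^{-sy}\,W(dy)-He^{-st}\mathcal L\omega_w,\quad t\ge0.$$
By independence,
$$A_w(t)=\mathcal L(dF_0)\int e^{-su}g(u)\,(g*\omega_w)(u-t)\,du,\qquad H=\mathcal L(dF_0)\,\mathcal Lg.$$
Substituting $v=u+y$ gives, for $\|W\|_{(1)}<\infty$ and $t\ge0$,
$$R_w(W,t)=\mathcal L(dF_0)\int_0^\infty e^{-sv}\big((W*g)(v)-1\big)\,(g*\omega_w)(v-t)\,dv. \tag{5}$$
In particular $R_w(U,t)=0$.

Split the sample into two halves. Let $\hat H$ be the empirical version of $H$ from the first half, and $\hat A_w$ that of $A_w$ from the second. Substituting them in the definition of $R_w$ gives $\hat R_w$. For small $w$ these equations are very noisy, so we use them only in a few directions, chosen from the data.

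Put $\epsilon=(\log n)^2/\sqrt n$. Call $(w,T)$ *admissible* if $w$ and $1/T$ are dyadic and $\epsilon\le1/T\le w$. Let $\|\cdot\|_{[T]}$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of complex $L_2[-T,T]$, and put $\sigma_T=(\log n)\sqrt{T/n}$. Let $\Pi_{1,T}$ be the identity. For $w<1$ let $\Pi_{w,T}$ be the orthogonal projection onto
$$\mathcal E_{w,T}=\big\{Q\hat H:\ Q\text{ a polynomial in }\xi\text{ of degree less than }wT\lceil\log n\rceil\big\}.$$
On the positive measures with $\|W\|_{(r)}<\infty$, consider the convex criterion
$$J(W)=\|W\|_{(r)}+\max_{(w,T)\text{ admissible}}\ \sup_{t\ge0}\ \frac{e^t\,\|\Pi_{w,T}\hat R_w(W,t)\|_{[T]}}{\sigma_T},$$
and choose $\hat W$ with $J(\hat W)\le\inf J+1$.

This choice can be made measurably, from a countable dense set. Indeed, $J$ is norm continuous if $r>1$, and continuous under weak convergence of $e^{-y}W(dy)$ if $r=1$. With the density estimator $\hat h_n$ of Lemma 9, set
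$$\hat F_n=\min\{1,(\hat W*\hat h_n)_+\}.$$

PROOF. (Theorem 4, upper bound) If $\alpha<3/2$, lower $q$ until $\alpha=3/2$. This enlarges $\mathcal F_q$ and leaves $\gamma=1/3$. So assume $\alpha\in[3/2,2]$, and define $\bar q\in[1,2]$ by $1/\bar q=\alpha-1$. The loss is at most one, so we may work on the events of Lemmas 8 and 9.

*Step 1: the moment equations.* Lemma 8 and $R_w(U,t)=0$ give $J(U)\le C$, hence $J(\hat W)\le C$. A second use of Lemma 8 shows that, for admissible $(w,T)$ and $t\ge0$,
$$\|\hat W\|_{(r)}\le C,\qquad \|\Pi_{w,T}R_w(\hat W,t)\|_{[T]}\le Ce^{-t}\sigma_T. \tag{6}$$

Let $\Lambda=\hat W*g-1_{[0,\infty)}$. Then $d\Lambda=\hat W*dg-\delta_0$, so $\|d\Lambda\|_{(r)}\le C$ and $|\Lambda(v)|\le Ce^v$. We have
$$\hat W*\hat h_n-F_0=\hat W*(\hat h_n-h_0)+D,\qquad D=\Lambda*dF_0 .$$
By Lemma 9 the first term has $L_2[0,1]$-norm at most $C\epsilon^{2/3}$. It remains to bound $D$.

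Put $\chi_w(v)=\int_0^v\omega_w$ and $D_w=(\Lambda\chi_w)*dF_0$. By (2), $U*g*\omega_w=\chi_w$ and $U*g*|\omega_w|\le2$. Integrating (5) against $U(dt)$ therefore gives
$$\mathcal LD_w=\int R_w(\hat W,t)\,U(dt).$$
From (6) and (2) we conclude that
$$\|\Pi_{w,T}\mathcal LD_w\|_{[T]}\le C\sigma_T. \tag{7}$$

*Step 2: removing the projection.* We claim that, for all admissible $(w,T)$,
$$\|\mathcal LD_w\|_{[T]}\le C\sigma_T. \tag{8}$$
For $w=1$ this is (7). For $w<1$, the function $\Lambda\chi_w$ vanishes outside $[0,2w]$ and has total variation at most $C$. Hence
$$M(\xi)=\int e^{-sv}\,d(\Lambda\chi_w)(v)=s\,\mathcal L(\Lambda\chi_w)$$
is bounded by $C$, and $MH=\Phi\,\mathcal LD_w$.

Let $m=wT\lceil\log n\rceil$, and replace $e^{-i\xi v}$ in the integral by its Taylor polynomial of degree $m-1$. The resulting polynomial $Q$ satisfies, on $[-T,T]$,
$$|Q-M|\le C\frac{(2wT)^m}{m!}\le C\Big(\frac{2e}{\log n}\Big)^m\le\frac Cn .$$
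By Lemma 8, the element $Q\hat H$ of $\mathcal E_{w,T}$ thus satisfies
$$\|Q\hat H-\Phi\,\mathcal LD_w\|_{[T]}\le C\sigma_T.$$
Write $a=\|\mathcal LD_w\|_{[T]}$. By (4) and (7),
$$\frac{a^2}{B}\le\operatorname{Re}\langle\Phi\,\mathcal LD_w,\mathcal LD_w\rangle\le\big|\langle Q\hat H,\Pi_{w,T}\mathcal LD_w\rangle\big|+C\sigma_Ta\le C\sigma_T(a+\sigma_T),$$
which proves (8).

*Step 3: high frequencies.* Fix a power of two $T\in[1,1/\epsilon]$. Call a function on $\mathbb R$ *small* if its absolute value is at most $u_1+u_2$, where
$$\|u_1\|_{\bar q}\le C/T,\qquad \|u_1\|_2\le CT^{\alpha-5/2},\qquad \|u_2\|_2\le C\epsilon\sqrt T. \tag{9}$$
Up to the value of $C$, smallness is preserved by addition and by convolution with functions of bounded $L_1$-norm. By Young's inequality,
$$\theta(T\,\cdot)*\rho\ \text{ is small if }\ \|\theta\|_1+\|\theta\|_\infty+\|\rho\|_{\bar q}\le C. \tag{10}$$
We show that $\tilde D$ is small.

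Write $K=K_{1/T}$, $k=k_{1/T}$, $\iota=1_{[0,1/T]}$ and $\mu=e^{-3x}dF_0(x)$, and put $\phi=\widetilde{\Lambda K}*\mu$. Since $K=\sum_{w\ge1/T}\chi_w$, the Fourier transform of $\phi$ is $\sum_{w\ge1/T}\mathcal LD_w$. The sum has $O(\log n)$ terms, so by (8) its $[T]$-norm is at most $C\epsilon\sqrt T$. Moreover,
$$d\phi+3\phi=\Lambda(0)\,\tilde k*\mu+\tilde\zeta*\mu,\qquad \zeta=K\,d\Lambda+(\Lambda-\Lambda(0))\,k\,dv. \tag{11}$$
We have $K(0)=0$, $\|k\|_r\le2T^{1-1/r}$, and $|\Lambda-\Lambda(0)|\le CT^{1/r-1}$ on $[0,1/T]$. Therefore $\|\tilde\zeta\|_r\le C$. Let $\lambda$ be the restriction of $|d\Lambda|$ to $(0,1]$. Since $\|\mu\|_q\le B$, Young's inequality shows that
$$\rho=(|\tilde\zeta|+\lambda)*\mu+3|\phi|\quad\text{satisfies}\quad\|\rho\|_{\bar q}\le C.$$

Fix a probability density $\vartheta$ in the Schwartz class that is positive on $[-1,1]$ and whose Fourier transform is supported in $[-1,1]$. Put $\vartheta_T=T\vartheta(T\,\cdot)$. By Plancherel's theorem, $\vartheta_T*\phi$ and $T^{-1}\vartheta_T*(d\phi+3\phi)$ have $L_2$-norm at most $C\epsilon\sqrt T$, so both are small. Since $T^{-1}\vartheta_T*\tilde k\ge c\,\iota$ and $\mu\ge0$, (11) gives
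$$c\,|\Lambda(0)|\,\iota*\mu\le T^{-1}|\vartheta_T*(d\phi+3\phi)|+\vartheta(T\,\cdot)*\rho .$$
Hence $\phi_0=|\Lambda(0)|\,\iota*\mu$ is small.

Now decompose
$$\tilde D=\vartheta_T*\phi+(\phi-\vartheta_T*\phi)+\widetilde{\Lambda(1-K)}*\mu .$$
The first term is small. Let $\Theta(x)=\int_{|y|\ge|x|}\vartheta(y)\,dy$. By (11) and $k\le2T\iota$, the second term is bounded in absolute value by
$$\Theta(T\,\cdot)*|d\phi|\le2T\,\Theta(T\,\cdot)*\phi_0+\Theta(T\,\cdot)*\rho .$$
The third is bounded by $\phi_0+\iota*\rho$. All these functions are small, by (10) and the closure properties above. So $\tilde D$ is small.

*Step 4: choosing $T$.* By rounding, $|D|\le u_1+u_2$ holds on $[0,1]$, with the bounds (9), for every real $T\in[1,1/\epsilon]$. The choice $T=\epsilon^{-1/(3-\alpha)}$ gives
$$\|D\|_{L_2}\le C\epsilon^{(5/2-\alpha)/(3-\alpha)}\le C(\log n)^2\,n^{-(5/2-\alpha)/(6-2\alpha)}. \tag{12}$$

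Next put $p_*=3/\alpha=3\bar q/(\bar q+1)\in[3/2,2]$. For $t\in[\epsilon^{2/3},1]$ take $T=(t^{2-\bar q}\epsilon^{-2})^{1/(\bar q+1)}$, which lies in $[1,1/\epsilon]$. By Markov's inequality, the set $\{z\in[0,1]:|D(z)|>t\}$ has measure at most
$$C(Tt)^{-\bar q}+C\epsilon^2Tt^{-2}\le C(\epsilon^{2/3}/t)^{p_*}.$$
Since $|D|\le C$ on $[0,1]$, integration over $t$ yields
$$\|D\|_{L_{p_*}}\le C\epsilon^{2/3}(\log n)^{1/p_*}\le C(\log n)^2n^{-1/3}. \tag{13}$$
This settles $p\le p_*$. On $[p_*,2]$ the exponent $\gamma$ is affine in $1/p$, so the remaining cases follow from (12) and (13) by Hölder's inequality. $\square$

## 3 Technical Lemmas and Proofs of the Lower Bounds

**Lemma 7** *Let $\mathbb Q$ be the empirical measure of a fixed subsample of size at least $n/3$, and let $v\ge1$. Let $\varphi_\tau$ be complex functions of $(Z,Z')$, indexed by a subset of $[-n,n]^2$, with*
$$E|\varphi_\tau|^2\le v^2,\qquad|\varphi_\tau|\le v\sqrt{n/\log n},\qquad|\varphi_\tau-\varphi_{\tau'}|\le n^3|\tau-\tau'|.$$
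*Then $\sup_\tau|(\mathbb Q-P)\varphi_\tau|\le Cv\sqrt{\log n/n}$ with probability at least $1-n^{-4}$.*

*In particular, with probability at least $1-n^{-2}$, for all $t,t'\le1$ and all dyadic $w$,*
$$|(\mathbb P_n-P)\,k_w(t-Z)|+|(\mathbb P_n-P)\,k_w(t-Z')|\le C\sqrt{\frac{\log n}{nw}}\quad\text{if }w\ge\frac{\log n}{n}, \tag{14}$$
$$|(\mathbb P_n-P)\,k_w(t-Z)k_w(t'-Z')|\le\frac Cw\sqrt{\frac{\log n}{n}}\quad\text{if }w\ge\sqrt{\frac{\log n}{n}}. \tag{15}$$

PROOF. The index set has an $n^{-4}$-net of $O(n^{10})$ points. Apply Bernstein's inequality to the real and imaginary parts at these points. Passing from the net to the whole set costs at most $2/n$.

For (14) and (15) take $v=Cw^{-1/2}$ and $v=C/w$, respectively. The hypotheses hold because $k_w\le2/w$, $|k_w'|\le4/w^2$, and the marginal and joint densities are bounded. The functions vanish if $t<0$ or, in (15), if $t'<0$. $\square$

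**Lemma 8** *With probability at least $1-n^{-2}$, for all admissible $(w,T)$, all $t\ge0$ and all $W$ with $\|W\|_{(1)}<\infty$,*
$$\|\hat H-H\|_{[T]}\le C\sigma_T,\qquad e^t\|\Pi_{w,T}(\hat R_w-R_w)(W,t)\|_{[T]}\le C(1+\|W\|_{(1)})\,\sigma_T .$$

PROOF. The first bound follows from Lemma 7 with $\varphi_\xi=e^{-sZ}$. For $t\in\mathbb R$ and $y\ge0$ put
$$N_w(t,y)=e^{t-y-i\xi y}(\hat A_w-A_w)(t).$$
Then
$$e^t(\hat R_w-R_w)(W,t)=\int N_w(t-y,y)\,e^{-y}W(dy)-(\hat H-H)\,e^{(1-s)t}\mathcal L\omega_w .$$
As $|\mathcal L\omega_w|\le2$, it suffices to show that $\sup_{t,y}\|\Pi_{w,T}N_w(t,y)\|_{[T]}\le C\sigma_T$.

If $\omega_w(Z-Z'-t)\ne0$, then $Z\ge\max(t,0)$, so $e^{t-y-3Z}\le e^{-|t|-y}$. The required bound is therefore deterministic when $|t|>n$ or $y>n$. Assume from now on that $|t|,y\le n$.

For $w=1$, apply Lemma 7 to $e^{t-sZ}\omega_1(Z-Z'-t)$, indexed by $(t,\xi)$, with $v=C$.

For $w<1$, condition on the first half of the sample and fix an orthonormal basis of $\mathcal E_{w,T}$. For a basis element $b$ let $\beta(z)=\int_{-T}^Te^{-i\xi z}\,\overline{b(\xi)}\,d\xi$. Then $\|\beta\|_2^2=2\pi$, $|\beta|\le\sqrt{2T}$ and $|\beta'|\le T\sqrt{2T}$. With $\mathbb Q$ the empirical measure of the second half,
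$$\langle N_w(t,y),b\rangle=(\mathbb Q-P)\big[e^{t-y-3Z}\beta(Z+y)\,\omega_w(Z-Z'-t)\big].$$
The function in brackets has second moment at most $B^2\|\beta\|_2^2\|\omega_w\|_2^2\le C/w$. It is bounded by $C\sqrt T/w\le CT/\sqrt w$, and its Lipschitz constant in $(t,y)$ is at most $CT^{5/2}$. Since $T\le\sqrt{n/\log n}$, Lemma 7 applies with $v=Cw^{-1/2}$. Summing over the basis,
$$\|\Pi_{w,T}N_w(t,y)\|_{[T]}^2\le wT\lceil\log n\rceil\cdot\frac{C\log n}{nw}\le C\sigma_T^2 .$$
Lemma 7 has been used at most $n$ times, so a union bound completes the proof. $\square$

**Lemma 9** *There is an estimator $\hat h_n$, vanishing on $(-\infty,0)$ and not depending on $B$, such that for $(F_0,g)\in\mathcal F_1\times\mathcal G_1$ we have $\|\hat h_n-h_0\|_{L_2}\le C\epsilon^{2/3}$ with probability at least $1-n^{-2}$.*

PROOF. We use a pointwise form of the selection rule of Goldenshluger and Lepski (2011). For dyadic $w\ge\epsilon^2$ put $h_w(z)=\mathbb P_nk_w(z-Z)$ and $s_w=\epsilon/\sqrt w$. For $z\in[0,1]$ let $\hat h_n(z)=h_{\hat w}(z)$, where $\hat w$ is the largest minimizer of
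$$G(w)=2s_w+\max_{w'\le w}\big(|h_w(z)-h_{w'}(z)|-2s_{w'}\big)_+ .$$
By construction, $|h_w(z)-h_{w'}(z)|\le G(w)+G(w')$.

Let $b_w(z)=|dh_0|([z-w,z])$. Since $dh_0=dg*dF_0$, we have $b_w\le2B$ and $\int b_w\le2Bw$. On the event (14), $|h_w-h_0|\le b_w+s_w$, and hence $G(w)\le2b_w+2s_w$. For every $w$ it follows that
$$|\hat h_n-h_0|\le2G(w)+b_w+s_w\le5(b_w+s_w).$$
In particular $|\hat h_n-h_0|\le C$. For $t\in[\epsilon,1]$ choose the smallest dyadic $w\ge\epsilon^2/t^2$. Then $\{|\hat h_n-h_0|>10t\}\subset\{b_w>t\}$ has measure at most $4B\epsilon^2t^{-3}$. Integrating over $t$ gives $\|\hat h_n-h_0\|_{L_2}^2\le C\epsilon^{4/3}$. $\square$

The slow rates come from the difficulty of deciding whether a short delay is shared by the two measurements or occurs in each of them separately. Write $\pi_{F,g}$ for the density of $(Z,Z')$ under $(F,g)$.

**Lemma 10** *Let $g$ be a bounded decreasing density on $[0,\infty)$, and let $V,V'$ be independent with law $\kappa$ on $[0,w]$.*

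*(i) For every $F$, the densities $\pi_{F*\kappa,g}$ and $\pi_{F,g*\kappa}$ have the same marginals. Their difference is $\int\Delta(z-x,z'-x)\,dF(x)$, where*
$$\Delta(y,y')=\tfrac12E\big[(g(y-V)-g(y-V'))(g(y'-V)-g(y'-V'))\big].$$
*The total variation distance between the two laws is at most $g(0)^2w^2$.*

*(ii) Suppose that $g$ is absolutely continuous on $[0,\infty)$ and that $\kappa=c_0(\delta_0+\ell(y)\,dy)$ with $0\le\ell\le-g'/g(0)$. Then $g*\kappa$ is absolutely continuous on $[0,\infty)$, and $g'*\kappa\le(g*\kappa)'\le0$.*

PROOF. (i) All marginals equal $g*\kappa*dF$. The formula holds because $\Delta(y,y')$ is the covariance of $g(y-V)$ and $g(y'-V)$. Since $\|g(\cdot-V)-g(\cdot-V')\|_1\le2g(0)w$, we have $\iint|\Delta|\le2g(0)^2w^2$.

(ii) The derivative is $g'*\kappa+c_0g(0)\ell$, and $g'*\kappa\le c_0g'$. $\square$

PROOF. (Theorem 3) We superpose perturbations at infinitely many scales, a standard way to obtain lower bounds at a fixed parameter (see Birgé, 1986). For $i\ge1$ let $a_i=2^{-i-2}$. Choose increasing integers $n_i\ge4^i$ with $\delta_{n_i}\le a_i^2/24$, and put $w_i=(32n_i)^{-1/2}$. Then $\sum a_i=1/4$ and $\sum w_i\le1/2$.

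Let $V_i$ be independent with laws
$$\kappa_i=\frac{\delta_0+a_i\,\mathrm{Unif}[0,w_i]}{1+a_i},$$
and for $S\subset\mathbb N$ let $\kappa_S$ be the law of $\sum_{i\in S}V_i$. Almost surely only finitely many $V_i$ are nonzero. Splitting according to which ones are, we obtain $\kappa_S=c_S(\delta_0+\ell_S\,dy)$, where
$$c_S=\prod_{i\in S}(1+a_i)^{-1}\ge e^{-1/4},\qquad 0\le\ell_S\le\ell_{\mathbb N},\qquad\int\ell_{\mathbb N}\le e^{1/4}-1<\tfrac12 .$$

Let $g_*$ be the density on $[0,1]$ determined by
$$-g_*'/g_*(0)=\ell_{\mathbb N}+\Big(1-\int\ell_{\mathbb N}\Big)1_{[0,1]}.$$
It satisfies $g_*(1)=0$ and $g_*(y)\ge g_*(0)(1-y)/2$, so $g_*(0)\le4$. Let $F_*$ be the distribution function of $\frac34\mathrm{Unif}[0,\frac12]+\sum_ia_i\,\mathrm{Unif}[0,w_i]$, and set
$$F_S=F_**\kappa_S,\qquad g_S=g_**\kappa_{\mathbb N\setminus S}.$$
By Lemma 10(ii), each pair $(F_S,g_S)$ lies in $\mathcal F_1\times\mathcal G_1$ and has the additional properties listed in the theorem.

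Let $i\notin S$ and $S'=S\cup\{i\}$. Then $F_{S'}=F_S*\kappa_i$ and $g_S=g_{S'}*\kappa_i$. By Lemma 10(i), the two laws of a sample of size $n_i$ are at total variation distance at most $16n_iw_i^2=1/2$. On the other hand,
$$\int_0^{2w_i}(F_S-F_{S'})\ge F_S(w_i)\,EV_i\ge c_Sa_i\cdot\frac{a_iw_i}{2(1+a_i)}\ge\frac{a_i^2w_i}{3}.$$
By the Cauchy–Schwarz inequality,
$$\|F_S-F_{S'}\|_{L_2}\ge a_i^2n_i^{-1/4}/12\ge2\delta_{n_i}n_i^{-1/4}.$$

Let $p_i(S)$ be the probability under $(F_S,g_S)$ that $\|F_{n_i}^*-F_S\|_{L_2}\ge\delta_{n_i}n_i^{-1/4}$. We have shown that $p_i(S)+p_i(S')\ge1/2$. If $S$ is chosen by independent fair coins, then $Ep_i(S)\ge1/4$ for every $i$. Fatou's lemma gives $E\limsup_ip_i(S)\ge1/4$, so some $S$ has the required property. $\square$

The remaining proofs use two standard facts (Tsybakov, 2009, Theorems 2.2 and 2.12). In both, $\chi^2$ is the chi-square divergence between laws of a single pair.

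* *Two points.* If two parameters have $\chi^2\le1/n$ and their targets are at distance $\delta$, the minimax risk is at least $c\delta$.
* *Assouad's lemma.* Let parameters be indexed by $\{0,1\}^N$, with $\chi^2\le1/n$ between neighbours. Suppose that the $i$th coordinate adds to the target a fixed function of $L_1$-norm $\delta$, and that these functions live on disjoint subintervals of $[0,1]$. Then the minimax $L_1$-risk is at least $cN\delta$.

PROOF. (Theorem 4, lower bound) First take $g(y)=e^{-y}$, so that
$$\pi_{F,g}(z,z')=e^{-z-z'}\int_0^{z\wedge z'}e^{2x}f(x)\,dx.$$
Divide $[\frac12,1]$ into $N$ intervals $I_i$ of length $b=1/(2N)$. Let $f=1+\sum_i\theta_i\varphi_i$ on $[0,1]$, where $\theta_i\in\{0,1\}$ and $\varphi_i$ equals $\frac12$ and $-\frac12$ on the two halves of $I_i$ and zero elsewhere.

Changing $\theta_i$ changes $\int_0^ue^{2x}f(x)\,dx$ by $O(b)$ for $u\in I_i$, by $O(b^2)$ to the right of $I_i$, and not at all to the left. The integral is at least $\frac12$ for $u\ge\frac12$, so $\chi^2\le Cb^3$. The function $F$ changes only on $I_i$, by $b^2/8$ in $L_1$. Assouad's lemma with $N=\lceil Cn^{1/3}\rceil$ gives the lower bound $cn^{-1/3}$ in $L_1$, and hence in $L_p$.

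For the other exponent let $w\le1/8$, $a=w^{1-1/r}$ and $m=\frac12w^{1-1/q}$. Put
$$g(y)=\frac{e^{-y}+a(1-y/w)_+}{1+aw/2},\quad y\ge0,\qquad \kappa=\frac{\delta_0+\frac a2\mathrm{Unif}[0,w]}{1+a/2}.$$
Then $\|g'\|_r\le2$, Lemma 10(ii) applies, and $g$ and $g*\kappa$ are both at least $\frac12e^{-y}$ on $[0,\infty)$. So both belong to $\mathcal G_r$. Let $F$ have density
$$(1-m)\,8x\,1_{[0,1/2]}(x)+\frac mw\,1_{(1/2,\,1/2+w]}(x).$$
Then $F$ and $F*\kappa$ belong to $\mathcal F_q$. We compare $(F*\kappa,g)$ with $(F,g*\kappa)$.

The oscillation of $g$ on $[y-w,y]$ is zero for $y<0$ and at most $Ce^{-y}(1\{y\le2w\}+w)$ for $y\ge0$. Also $\Pr(V\ne V')\le a$. Write $F^w(z)=F(z)-F(z-2w)$. For $0<z\le z'$, Lemma 10(i) gives
$$|\pi_{F*\kappa,g}-\pi_{F,g*\kappa}|(z,z')\le Ca\,e^{-z-z'}\Big[F^w(z)\big(1\{z'-z\le2w\}+w\big)+w^2F(z)\Big],$$
while $\pi_{F,g*\kappa}(z,z')\ge\frac14e^{-z-z'}F(z)$. Hence
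$$\chi^2\le Ca^2\Big(w\int_0^\infty\frac{F^w(z)^2}{F(z)}\,dz+w^4\Big).$$
The integrand is at most $Cw^2$ on $(0,\frac12]$, at most $C(m+w)^2$ on $(\frac12,\frac12+3w]$, and zero beyond. Since $q\le2$ implies $w\le4m^2$, we obtain
$$\chi^2\le Ca^2m^2w^2\le Cw^{6-2\alpha}.$$

Finally, the integral of $F-F*\kappa$ over $[\frac12,\frac12+2w]$ is at least $m\,EV\ge maw/6$. By Hölder's inequality,
$$\|F-F*\kappa\|_{L_p}\ge c\,w^{2+1/p-\alpha}.$$
Take $w=cn^{-1/(6-2\alpha)}$ and apply the two-point bound. $\square$

PROOF. (Proposition 6) Let $\varphi\ne0$ be smooth and supported in $(0,1)$, with $\int\varphi=0$ and $|\varphi'|\le1/6$. Put $b=1/N$ and $\varphi_i(y)=b\,\varphi(y/b-i)$ for $0\le i<N$. For $\theta\in\{0,1\}^N$, the densities
$$g_\theta(y)=e^{-y}+\sum_i\theta_i\varphi_i(y)$$
belong to $\mathcal G_r$ and are at least $\frac12e^{-y}$. With $u=\min(z,z',1)$ for $z,z'>0$, it follows that $\pi_{F_0,g_\theta}(z,z')\ge\frac14e^{-z-z'}u^4$.

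Let $f_0$ be the density of $F_0$. Changing $\theta_i$ changes $\pi_{F_0,g_\theta}$ by a term of the form
$$\int\varphi_i(z-x)\,g_{\theta'}(z'-x)f_0(x)\,dx$$
and a similar term with $z$ and $z'$ interchanged. The displayed term vanishes for $z>2$. In it, $x$ ranges over $I=[z-(i+1)b,\,z-ib]$. Since $\int\varphi_i=0$, its absolute value is at most $b^2$ times the oscillation of $g_{\theta'}(z'-\cdot)f_0$ on $I$.

For $x\le z\wedge z'$, both $f_0(x)$ and $|f_0'(x)|$ are at most $Cu^2$, and the only jump of the product is at $x=z'$. The oscillation is therefore at most $Ce^{-z'}u^2(b+1\{z'\in I\})$. This gives $\chi^2\le Cb^5$. Since $\|\varphi_i\|_1=cb^2$, Assouad's lemma with $N=\lceil Cn^{1/5}\rceil$ completes the proof. $\square$
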